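\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Optimal Belief Averaging in the Indian Buffet Game:\\ Under Curved Signal Models, a Crowd Is Worth at Most Four Bayesians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Customers in the Indian Buffet Game learn about a dish by repeatedly averaging their Bayesian posteriors, with weights set by their own requests. We determine how well such averaging can perform under the best choice of weights. The state is $k$-dimensional and drawn from the prior. Signals are conditionally i.i.d., take finitely many values, and follow a smooth model with a curvature condition. The condition holds for one-parameter exponential families with at least three signal values and fails for binary signals. A Bayesian who sees $W$ signals per slot accumulates a chi-square forecast error of about $(k/W)\log T$ over $T$ slots. On a fixed primitive network of $N\ge2$ customers with centrality vector $\pi$, we prove that the best $W$ attainable by averaging, in probability as $T\to\infty$, is exactly the harmonic mean of $N$ and $2-\|\pi\|^2$. This number is always less than four. The converse allows the weights on new posteriors to depend on all past signals, so it covers every budget, utility function and equilibrium of the game. An explicit schedule, which needs to know $T$, attains the bound. For customers who hold a common belief, we also prove that the expected error is at least $(k/4)\log T-O(\sqrt{\log T})$, uniformly in $N$, and that the constant $1/4$ is sharp.
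\end{abstract}

\section{Introduction}

Users who share a resource also share the task of learning about it. Each terminal that accesses a wireless channel obtains a sample of its quality, so $N$ terminals together hold $N$ times as much information as one. A simple way to combine this information is for each user to apply Bayes' rule to his or her own sample, after which the resulting beliefs are averaged. The question for a designer is how much of the $N$-fold gain survives the averaging.

Jiang, Chen, Gao and Liu \cite{ibg} placed this rule inside a game. In their Indian Buffet Game, customers request dishes under a negative network externality, and only those who request a dish contribute a new posterior about it. They studied convergence of the forecast of the dish quality, which determines all expected utilities. In this model the averaging weights are an outcome of play. They vary with the history, and they can be steered through budgets, prices or the order of decisions. One would therefore like to know the best forecast accuracy over \emph{all} such weights.

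Earlier work mostly analyzes given weights. For finitely many states, linear rules learn the truth \cite{jmst,zhao,ens}, as do many nonlinear ones \cite{mtj}. Kayaalp \emph{et al.} \cite{kayaalp} identified the exponential learning rate of arithmetic averaging with fixed weights and quantified its gap to geometric averaging. For a continuous state, Wu and Uribe \cite{wu} showed that geometric averaging retains parametric efficiency. With a single learner, the arithmetic rule with variable weights is known as predictive recursion \cite{newton} or Soft-Bayes \cite{soft}; see also \cite{bfr}. These results leave open whether well-chosen weights can make arithmetic averaging efficient.

We answer this question for smooth signal models that satisfy the curvature condition of Section II. Say that a crowd is \emph{worth $W$ Bayesians} if its cumulative forecast error matches, to leading order, that of a Bayesian who sees $W$ signals per slot. Our contributions are the following.
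\begin{enumerate}
\item On a fixed primitive network with centrality vector $\pi$, no weighting of new posteriors based on past signals is worth more than
\begin{equation}\label{W}
W=2\left(\frac1N+\frac1{2-\|\pi\|^2}\right)^{-1}<4 .
\end{equation}
In the Indian Buffet Game, $W=2N(2N-1)/(N^2+2N-1)$.
\item When the horizon is known, a deterministic schedule attains (\ref{W}) for every customer. It does not depend on the signal model, and it strictly improves on giving full weight to new posteriors in every slot.
\item When customers hold a common belief, as in \cite{ibg}, we prove a finite-horizon version of the limit of four whose error term does not depend on $N$. The rule of \cite{ibg} with full participation approaches this limit when $N\to\infty$ before $T\to\infty$.
\end{enumerate}

The harmonic mean has a simple explanation. Because of curvature, accurate forecasts up to time $T$ require a belief whose variance is about $T^{-1/2}$ or less. Averaging can narrow a belief only in slots where it makes forecast errors, and it does so at an efficiency of at most $2-\|\pi\|^2$. This accounts for half of $\log T$. The other half is the ordinary cost of estimation, which can be paid at the full efficiency $N$.

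The proofs use several classical ideas: the likelihood-ratio lower bound of universal prediction \cite{rissanen,cb}, a recursion from stochastic approximation \cite{chung}, and entropy estimates in the style of the analysis of the EM algorithm \cite{ct}. The main new steps are to bound the cost of narrowing under arbitrary adaptive weights and to show that it adds to the cost of estimation.

Section II sets up the model, and Section III describes the beliefs under arbitrary weights. Sections IV and V prove the converse and its attainment. Section VI treats an unlimited number of customers, Section VII gives numerical values, and Section VIII concludes.

\section{System Model}

\subsection{Dish State and Signals}

Different dishes have independent states and signals, so we fix one dish. Its state $\theta^*$ is drawn from a prior density $p_0$ on $\Theta\subset\mathbb R^k$. Signals lie in a finite set $Q$ and have distribution $f^*=f(\cdot|\theta^*)$. We assume throughout:
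\begin{itemize}
\item[(A1)] $\Theta$ is compact and convex with nonempty interior, and $p_0$ is positive and continuous on $\Theta$. Each $f(s|\cdot)$ is positive and $C^3$ on a neighborhood of $\Theta$. The Fisher information is nonsingular at interior points.
\item[(A2)] (\emph{Curvature.}) For every interior $\theta^*$ there is $v:Q\to\mathbb R$ with
\[
\sum_s v(s)f(s|\theta^*)=0,\qquad \sum_s v(s)f(s|\theta)\ge|\theta-\theta^*|^2\quad\forall\,\theta\in\Theta .
\]
\end{itemize}

Condition (A2) says that a diffuse belief cannot imitate the true signal distribution. It implies that $\theta^*$ is identifiable. It fails for binary signals, and it holds in the following two cases.

First, let $f(s|\theta)\propto f_0(s)e^{\theta s}$ with at least three values $s_1<s_2<s_3$, and write $s_2=\alpha s_1+(1-\alpha)s_3$. The function $\alpha e^{(\theta-\theta^*)(s_1-s_2)}+(1-\alpha)e^{(\theta-\theta^*)(s_3-s_2)}-1$ is strongly convex on $\Theta$ and has a double zero at $\theta^*$. Its product with $f(s_2|\theta)$ is linear in $f(\cdot|\theta)$, which gives (A2). An example is the number of successes among two or more packets.

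Second, in any dimension, let the signal be a pair of independent draws from an identifiable family $f_1$ satisfying (A1). Then $|f_1(\cdot|\theta)-f_1(\cdot|\theta^*)|^2$ is the expectation of a function of the pair, and a multiple of that function serves as $v$.

\subsection{Time Slot Structure}

There are $N\ge2$ customers. Their network is a row-stochastic matrix $A$ that is primitive, meaning that some power of $A$ has only positive entries. Let $\pi$ be its stationary distribution and put $\beta=\|\pi\|^2=\sum_j\pi_j^2$. After slot $t$, customer $i$ has a belief density $p_{i,t}$, with $p_{i,0}=p_0$, and a forecast $\lambda_{i,t}(s)=\int f(s|\theta)p_{i,t}(\theta)\,d\theta$. Slot $t$ has three phases.

\subsubsection{Decision making} Weights $C_{ij,t}\in[0,A_{ij}]$ are chosen.

\subsubsection{Dish sharing} Signals $s_{1,t},\dots,s_{N,t}$ are drawn from $f^*$. Given $\theta^*$, they are independent of each other and of the past. If customer $j$ does not request the dish, then $C_{ij,t}=0$ for all $i$ and the signal is unused.

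\subsubsection{Social learning} Customers form intermediate beliefs and average them:
\begin{equation}\label{rule}
\mu_{j,t}(\theta)=\frac{f(s_{j,t}|\theta)\,p_{j,t-1}(\theta)}{\lambda_{j,t-1}(s_{j,t})},\qquad
p_{i,t}=\sum_j\big[C_{ij,t}\,\mu_{j,t}+(A_{ij}-C_{ij,t})\,p_{j,t-1}\big].
\end{equation}

\begin{definition}
A \emph{protocol} chooses the weights of slot $t$ as functions of the horizon $T$, all signals of earlier slots, and a random seed that is independent of the state and the signals.
\end{definition}

The Indian Buffet Game has $A_{ij}=1/N$ and $C_{ij,t}=d_{j,t}/N$, where $d_{j,t}\in\{0,1\}$ is the request of customer $j$. The decision orders and the data on other dishes can be placed in the seed. Thus any budgets, utilities and equilibrium selection define a protocol. The diffusion rule of \cite{zhao} is $C_t=A$, and the rule of \cite{jmst} takes $C_t$ to be the diagonal part of $A$.

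\subsection{Forecast Error}

\begin{definition}
The forecast error of customer $i$ and its cumulative value are
\[
e_{i,t}=\sum_s\frac{(f^*(s)-\lambda_{i,t}(s))^2}{\lambda_{i,t}(s)},\qquad R_{i,T}=\sum_{t=0}^{T-1}e_{i,t}.
\]
\end{definition}

By the Cauchy--Schwarz inequality, $e_{i,t}$ is the largest squared error in expected utility among utility functions of unit variance under $\lambda_{i,t}$. As it tends to zero, it is asymptotic to $2\KL(f^*\|\lambda_{i,t})$. The classical benchmark for a Bayesian with $n$ signals per slot is $(k/n)\log T$ \cite{cb}.

We use one published result, from \cite{cb}. Let $q(s_1,\dots,s_n)=\int\prod_l f(s_l|\theta)\,p_0(\theta)d\theta$. Under (A1)--(A2), for interior $\theta^*$ and i.i.d.\ signals from $f^*$,
\begin{equation}\label{cb}
\log\frac{\prod_{l\le n} f^*(s_l)}{q(s_1,\dots,s_n)}-\frac k2\log n\quad\text{is bounded in probability.}
\end{equation}

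\section{Beliefs under an Arbitrary Protocol}

In this section we show that, as long as forecasts are not too poor, the shape of the beliefs is governed by the sum of the squared weights.

Unless stated otherwise, we condition on an interior $\theta^*$. After an affine change of coordinates, $\theta^*=0$ and the Fisher information at $0$ is the identity. Put $L=\log T$ and let $T$ be large. The letters $K$ and $c$ denote positive constants that depend only on $f,p_0,\theta^*,A$, and on $\varepsilon$ once that is fixed. All $O(\cdot)$ and $o(\cdot)$ bounds are deterministic, refer to $T\to\infty$, and are uniform in $t\le T$ and in the protocol. We write $\E_{t}$ for expectation given the seed and the first $t$ slots. Fix a customer $i$ and abbreviate $e_t=e_{i,t}$, $R_t=R_{i,t}$ and $\chi_t=\sqrt{e_t}$. Since $f$ is bounded below, $\chi_t$ is comparable to $|\lambda_{i,t}-f^*|$.

\subsection{The Average Belief}

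Define $p_t=\sum_j\pi_jp_{j,t}$, $\rho_{j,t}=p_{j,t}/p_t$, and
\[
w_{j,t}=\sum_l\pi_lC_{lj,t}\in[0,\pi_j],\qquad a_t=\sum_jw_{j,t},\qquad b_t=\sum_jw_{j,t}^2,\qquad P_t=\sum_{n\le t}b_n .
\]
These four quantities are known before the signals of slot $t$ are drawn. They satisfy
\begin{equation}\label{ab}
b_t\le a_t\le1,\qquad a_t^2\le Nb_t,\qquad 2a_t-b_t=\sum_jw_{j,t}(2-w_{j,t})\le2-\beta .
\end{equation}
Since $\pi A=\pi$, rule (\ref{rule}) gives $p_t=p_{t-1}g_t$, where
\begin{equation}\label{g}
g_t(\theta)=1+\sum_jw_{j,t}\,\rho_{j,t-1}(\theta)\left(\frac{f(s_{j,t}|\theta)}{\lambda_{j,t-1}(s_{j,t})}-1\right).
\end{equation}
As $\sum_jw_{j,t}\rho_{j,t-1}\le1$, we have $c\le g_t\le K$. Let $h_t=\log(p_t/p_0)=\sum_{n\le t}\log g_n$. Let $m_t$ be the mean of $p_t$, and put $V_t=\int|\theta-m_t|^2p_t$ and $M_t=\int|\theta|^2p_t=|m_t|^2+V_t$.

\begin{lemma}\label{agree}
For all $j$ and $t$ we have $\|\log\rho_{j,t}\|_{C^3(\Theta)}\le K$ and
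\begin{gather}
|\rho_{j,t}(\theta)-1|\le K(|\theta|+\sqrt{M_t}),\qquad
\lambda_{j,t}(s)-f^*(s)=\nabla f(s|0)\cdot m_t+O(M_t),\label{lin}\\
M_t\le K\chi_t,\qquad |\lambda_{j,t}-f^*|\le K\chi_t.\label{curv}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Choose $r$ with $A^r>0$. Each slot multiplies the vector $(p_{j,t}(\theta))_j$ by a matrix whose $(l,j)$ entry lies in $[cA_{lj},KA_{lj}]$ and has bounded $C^3$ norm. Hence $p_{l,t+r}=\sum_jH_{lj}p_{j,t}$ with $\|\log H_{lj}\|_{C^3}\le K$. Put
\[
y_j=\log\frac{p_{j,t}}{p_{1,t}},\qquad z_l=\log\frac{p_{l,t+r}}{p_{1,t}}=\log\sum_jH_{lj}e^{y_j}.
\]
The value of $y_l$ at time $t+r$ is $z_l-z_1$, which is bounded because all the $H_{lj}$ are comparable. For $t<r$, the $y_j$ are bounded in $C^3$ because the prior is common. So the $y_j$ are always bounded. The numbers $\alpha_{lj}=H_{lj}e^{y_j-z_l}$, which sum to one over $j$, are therefore at least $c$.

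Let $\partial$ be a partial derivative of order $n\in\{1,2,3\}$, and assume that derivatives of the $y_j$ of lower order are bounded uniformly in $t$. The chain rule gives $\partial z_l=\sum_j\alpha_{lj}\partial y_j+O(1)$. Thus
\[
\max_{l,l'}|\partial z_l-\partial z_{l'}|\le(1-c)\max_{j,j'}|\partial y_j-\partial y_{j'}|+K .
\]
Iterating and using $y_1=0$ bounds $\partial y_j$ uniformly in $t$. Induction on $n$ proves the first claim, since $1/\rho_{j,t}=\sum_l\pi_le^{y_l-y_j}$.

The function $\rho_{j,t}$ is Lipschitz and $\int\rho_{j,t}p_t=1$, which gives the first part of (\ref{lin}). Inserting it into $\lambda_{j,t}-f^*=\int(f(\cdot|\theta)-f^*)\rho_{j,t}p_t$ and expanding $f$ gives the second part. By (A2),
\[
M_t\le K\int|\theta|^2p_{i,t}\le K\sum_sv(s)(\lambda_{i,t}(s)-f^*(s))\le K\chi_t.
\]
Finally, (\ref{lin}) gives $\lambda_{j,t}-\lambda_{i,t}=O(M_t)$, which completes (\ref{curv}).
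\end{IEEEproof}

\subsection{Shape of the Beliefs}

Define
\[
\zeta_t(\theta)=\sum_jw_{j,t}\rho_{j,t-1}(\theta)\left(\frac{f(s_{j,t}|\theta)}{f^*(s_{j,t})}-1\right),\qquad
Z_t=\sum_{n\le t}\zeta_n,\qquad Z'_t=\sum_{n\le t}(\zeta_n^2-\E_{n-1}\zeta_n^2).
\]
Put $\Delta_t=L\sqrt{1+P_t}$. Let $\mathcal E_t$ be the event that $\|Z_n\|_{C^2},\|Z'_n\|_{C^2}\le\Delta_n$ for all $n\le t$, and let $\mathcal G_t=\mathcal E_t\cap\{R_t\le L^2\}$. These events decrease with $t$.

\begin{lemma}\label{shape}
We have $\mathbb P(\mathcal E_T)=1-o(1)$. On $\mathcal G_t$,
\begin{equation}\label{sup}
\sup_\theta h_t(\theta)\le K\log\big(L(2+P_t)\big).
\end{equation}
On $\mathcal G_t\cap\{P_t\ge L^8\}$ we have $m_t=o(1)$ and $V_t=(k+o(1))/P_t$. On the same event, for every $j$, $\rho_{j,t}(0)=1+o(1)$ and
\begin{align}
\sqrt{e_{j,t}}&=(1+o(1))|m_t|+O(1/P_t),\label{em}\\
\Gamma_{j,t}(s):=\mathrm{Cov}_{p_{j,t}}\big(\theta,f(s|\theta)\big)&=(\nabla f(s|0)+o(1))/P_t,\label{cov}\\
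h_t(0)&\ge\tfrac k2\log P_t-P_t|m_t|^2-K.\label{peak}
\end{align}
\end{lemma}
\begin{IEEEproof}
\emph{The event $\mathcal E_T$.} At each $\theta$, the processes $Z_t,Z'_t$ and their derivatives up to order three are martingales with increments at most $Ka_t\le K\sqrt{b_t}$. Stop one of them just before $1+P_t$ exceeds $2^r$. By the maximal Azuma--Hoeffding inequality, its absolute value exceeds $cL2^{r/2}$ with probability at most $2e^{-c'L^2}$. Take a union bound over $O(L)$ values of $r$ and over a $1/T$-net of $\Theta$ with $O(T^k)$ points. Third derivatives are $O(T)$, so leaving the net changes derivatives of order at most two by $O(1)$. This proves the first claim.

\emph{Decomposition.} Work on $\mathcal G_t$. Like $g_n$, the function $1+\zeta_n$ lies in $[c,K]$. By (\ref{curv}), $\|\log g_n-\log(1+\zeta_n)\|_{C^2}\le Ka_n\chi_{n-1}$. Moreover $\sum_{n\le t}a_n\chi_{n-1}\le\sqrt{NP_tR_t}\le K\Delta_t$. With $\omega(x)=x-\log(1+x)$ we obtain
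\begin{equation}\label{dec}
h_t=D_t-\sum_{n\le t}\omega(\zeta_n),\qquad\|D_t\|_{C^2}\le K\Delta_t .
\end{equation}
Since $|\nabla\omega(\zeta_n)|\le Ka_n^2$, the function $h_t$ is $K(\Delta_t+P_t)$-Lipschitz. On the convex body $\Theta$, a density $p$ for which $\log(p/p_0)$ is $B$-Lipschitz, with $B\ge1$, satisfies $\sup p\le KB^k$. This gives (\ref{sup}).

\emph{Tails.} Let $J(\theta)=\sum_s(f(s|\theta)-f^*(s))^2/f^*(s)$. Then $J(\theta)=|\theta|^2+O(|\theta|^3)$. By identifiability and compactness, $J(\theta)\ge c|\theta|^2$. Both $Z'_t$ and its gradient vanish at $0$, so
\begin{equation}\label{qv}
\sum_{n\le t}\zeta_n(\theta)^2=J(\theta)\sum_{n\le t}\sum_jw_{j,n}^2\rho_{j,n-1}(\theta)^2+O(\Delta_t|\theta|^2).
\end{equation}
On the relevant range, $\omega(x)$ is comparable to $x^2$. Hence
\[
-K\Delta_t|\theta|-KP_t|\theta|^2\le h_t(\theta)-h_t(0)\le K\Delta_t|\theta|-cP_t|\theta|^2 .
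\]
Suppose $P_t\ge1$ and put $\sigma=P_t^{-1/2}$. Integrating the lower bound over $|\theta|\le\sigma/L$ gives $p_t(0)\le K(L/\sigma)^k$. For a large constant $K_1$, the upper bound then gives
\begin{equation}\label{tail}
\int_{|\theta|>K_1L\sigma}(|\theta|/\sigma)^3\,p_t\le KL^ke^{-cL^2}=o(1).
\end{equation}
Thus $M_t\le KL^2/(1+P_t)$, a bound that is trivial when $P_t<1$. It also holds at all earlier times.

\emph{Gaussian approximation.} Use this bound in (\ref{lin}), and note that $\sum_{n\le t}b_n/\sqrt{1+P_{n-1}}\le2\sqrt{P_t}$. The double sum in (\ref{qv}) then equals $P_t+O(P_t|\theta|+\Delta_t)$. Also $\omega(x)=x^2/2+O(|x|^3)$ and $\sum_{n\le t}|\zeta_n|^3\le KP_t|\theta|^3$. With $X=\nabla D_t(0)=O(\Delta_t)$, (\ref{dec}) becomes
\[
h_t(\theta)-h_t(0)=X\cdot\theta-\tfrac12P_t|\theta|^2+O(\Delta_t|\theta|^2+P_t|\theta|^3).
\]
Let $P_t\ge L^8$, and take $K_1$ so large that $|X|/P_t\le K_1L\sigma/2$. On the ball $|\theta|\le K_1L\sigma$, the remainder is $O(L^3\sigma)=o(1)$, and both $\rho_{j,t}$ and $p_0/p_0(0)$ equal $1+o(1)$. Combine this with (\ref{tail}) and $p_{j,t}\le Kp_t$. Under $p_t$ and under each $p_{j,t}$, the vector $\sqrt{P_t}(\theta-X/P_t)$ then has mean $o(1)$, covariance $\mathrm{Id}+o(1)$, and bounded third absolute moment.

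This proves the claims on $m_t$, $V_t$ and $\rho_{j,t}(0)$. Expanding $f$ about the mean of $p_{j,t}$ gives (\ref{cov}), and (\ref{lin}) gives (\ref{em}). Finally, $\int p_t=1$ gives $h_t(0)=\frac k2\log P_t-|X|^2/(2P_t)+O(1)$. Since $X/P_t=m_t+o(\sigma)$, this implies (\ref{peak}).
\end{IEEEproof}

\section{A Lower Bound for Every Protocol}

\subsection{The Cost of Narrowing the Belief}

By (\ref{peak}), a narrow and well-centered belief has a high density at the true state. The next lemma shows that this density has to be paid for with forecast errors.

\begin{lemma}\label{cost}
Fix $\varepsilon>0$ and $\gamma>0$. Outside an event of probability $o(1)$, the following holds. If $R_T\le kL$ and $P_T\ge T^{\gamma+\varepsilon}$, then there is $\tau<T$ with $P_\tau<T^{\gamma+\varepsilon}$ and
\[
\sum_{t\le\tau}(2a_t-b_t)\,e_{t-1}\ge k\gamma L-o(L).
\]
\end{lemma}
\begin{IEEEproof}
By (\ref{g}) and (\ref{curv}), $Y_t=g_t(0)-1$ satisfies $|Y_t|\le Ka_t\chi_{t-1}$. Stop the martingale $\sum_{n\le t}(\log g_n(0)-\E_{n-1}\log g_n(0))$ just before $R_t$ exceeds $kL$. Its second moment is $O(L)$. By Doob's inequality, it stays within $\pm L^{2/3}$ with probability $1-o(1)$. Assume this event, $\mathcal E_T$, and the two hypotheses of the lemma.

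Let $t_0$ be the first time with $P_{t_0}\ge L^8$, and let $t>t_0$. The mean of $f^*/\lambda_{j,t-1}-1$ under $f^*$ is $e_{j,t-1}$, and its variance is $(1+o(1))e_{j,t-1}$. By Lemma \ref{shape} and the independence of the signals,
\[
\E_{t-1}Y_t=(1+o(1))\sum_jw_{j,t}e_{j,t-1},\qquad \E_{t-1}Y_t^2\ge(1-o(1))\sum_jw_{j,t}^2e_{j,t-1}.
\]
We have $1/P_{t-1}\le KV_{t-1}\le K\chi_{t-1}$ by (\ref{curv}). So (\ref{em}) gives $e_{j,t-1}\le(1+o(1))e_{t-1}+K\chi_{t-1}/P_{t-1}$. From $\log(1+Y)\le Y-Y^2/2+Y^3/3$ we get
\[
\E_{t-1}\log g_t(0)\le\Big(a_t-\frac{b_t}2+o(1)\Big)e_{t-1}+\frac{Ka_t\chi_{t-1}}{P_{t-1}} .
\]
Since $\sum_{t>t_0}a_t^2/P_{t-1}^2\le2N/L^8$, the last terms sum to $o(1)$ by the Cauchy--Schwarz inequality. Also $h_{t_0}(0)\le K\log L$ by (\ref{sup}). Therefore, simultaneously for all $\tau\in[t_0,T]$,
\begin{equation}\label{energy}
2h_\tau(0)\le\sum_{t\le\tau}(2a_t-b_t)e_{t-1}+o(L).
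\end{equation}

Let $I=\{t:T^\gamma\le P_t<T^{\gamma+\varepsilon}\}$. Then
\[
\sum_{t\in I}\frac{b_{t+1}}{P_t}\ge\sum_{t\in I}\log\frac{P_{t+1}}{P_t}\ge\varepsilon L-1,\qquad \sum_{t\in I}\frac{b_{t+1}}{P_t}\,P_te_t\le kL .
\]
Hence some $\tau\in I$ has $P_\tau e_\tau\le2k/\varepsilon$. By (\ref{em}), $P_\tau|m_\tau|^2=O(1)$. Then (\ref{peak}) gives $2h_\tau(0)\ge k\gamma L-O(1)$, and (\ref{energy}) finishes the proof.
\end{IEEEproof}

\subsection{Adding the Cost of Estimation}

\begin{theorem}\label{lower}
Assume (A1)--(A2), fix a primitive network $A$, and let $W$ be given by (\ref{W}). Let $\theta^*$ be drawn from $p_0$. For every choice of one protocol per horizon, every customer $i$ and every $\eta>0$,
\[
\mathbb P\big(R_{i,T}\le(k/W-\eta)\log T\big)\to0\qquad\text{as }T\to\infty .
\]
\end{theorem}
\begin{IEEEproof}
Fix a small $\varepsilon>0$ and condition on an interior $\theta^*$. Since $W\ge1$, we may work on $\{R_T\le kL\}$. We discard events of conditional probability $o(1)$ as needed, beginning with the complement of $\mathcal E_T$.

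\emph{Step 1: the belief must become narrow.} Some $t<T$ has $e_t\le kL/T$, so $M_t\le K\sqrt{L/T}$ by (\ref{curv}). If $P_t<L^8$, then (\ref{sup}) would give $\sup p_t\le L^K$ and hence $M_t\ge L^{-K}$, a contradiction. Thus $P_t\ge L^8$ and $M_t\ge V_t\ge c/P_t$. It follows that $P_T\ge c\sqrt{T/L}\ge T^{1/2-\varepsilon}$.

\emph{Step 2: narrowing is paid for in few slots.} Let
\[
S=\{t\le T: a_t>\varepsilon,\ P_t\le\sqrt T\}.
\]
By (\ref{ab}), $|S|\le N\sqrt T/\varepsilon^2$. Apply Lemma \ref{cost} with $\gamma=1/2-2\varepsilon$. For $t\le\tau$, the coefficient $2a_t-b_t$ is at most $2-\beta$ on $S$ and at most $2\varepsilon$ off $S$. Hence
\begin{equation}\label{onS}
\sum_{t\in S}e_{t-1}\ge\frac{k(1/2-4\varepsilon)}{2-\beta}\,L-o(L).
\end{equation}

\emph{Step 3: estimation is paid for in the other slots.} Let $u=\lceil T^{1/2+\varepsilon}\rceil$. Let $\hat f$ be a member of $\{f(\cdot|\theta):\theta\in\Theta\}$ nearest to the empirical distribution of the signals of the first $u$ slots. With probability $1-o(1)$, $|\hat f-f^*|\le L/\sqrt u$. For $u<t\le T$, define an auxiliary forecast
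\[
\nu_t=\begin{cases}\lambda_{i,t-1},&\text{if }t\notin S\text{ and }|\lambda_{i,t-1}-\hat f|\le1/L,\\ \hat f,&\text{otherwise.}\end{cases}
\]
It is a function of the seed and of the signals before slot $t$, and it does not use $\theta^*$.

Let $e'_t=\sum_s(f^*(s)-\nu_t(s))^2/\nu_t(s)$. Every $\nu_t$ is within $2/L$ of $f^*$. The slots in $S$ contribute at most $K|S|L^2/u=o(1)$ to $\sum_te'_t$. In any other slot where $\hat f$ replaces $\lambda_{i,t-1}$, we have $e'_t\le KL^2/u\le c/L^2\le e_{t-1}$. Therefore
\begin{equation}\label{hybrid}
\sum_{t>u}e'_t\le\sum_{t\notin S}e_{t-1}+1\le kL+1 .
\end{equation}

Put $\ell=\sum_{t>u}\sum_j\log(f^*(s_{j,t})/\nu_t(s_{j,t}))$. The term of slot $t$ is at most $K\sqrt{e'_t}$ in absolute value. Its conditional mean is $N\KL(f^*\|\nu_t)=(N/2+o(1))e'_t$. Stop just before $\sum e'_t$ exceeds $kL+1$ and apply Doob's inequality. Outside an event of probability $o(1)$, this gives
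\[
\ell\le\frac N2\sum_{t>u}e'_t+o(L).
\]
For a bound in the other direction, write $s_{\le t}$ for all signals of the first $t$ slots, and let
\[
\Lambda=\frac{q(s_{\le u})\prod_{t>u}\prod_j\nu_t(s_{j,t})}{q(s_{\le T})}.
\]
Apply (\ref{cb}) to the first $NT$ and to the first $Nu$ signals. With probability $1-o(1)$, we get $\ell\ge\frac k2\log(T/u)-\log\Lambda-\sqrt L$. If $\log\Lambda\le\sqrt L$, these two bounds and (\ref{hybrid}) give
\begin{equation}\label{offS}
\sum_{t\notin S}e_{t-1}\ge\frac{k(1/2-\varepsilon)}N\,L-o(L).
\end{equation}

\emph{Step 4: averaging over the state.} The sum of (\ref{onS}) and (\ref{offS}) gives $R_T\ge(k/W-5k\varepsilon)L-o(L)$. Choose $\varepsilon<\eta/(5k)$. For every interior $\theta^*$, the event $\{R_T\le(k/W-\eta)L,\ \log\Lambda\le\sqrt L\}$ then has conditional probability tending to zero. The boundary of $\Theta$ has prior probability zero, so the unconditional probability also tends to zero by dominated convergence.

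Unconditionally, the signals have law $q$. Given the seed, the numerator of $\Lambda$ is a probability mass function. Hence $\E\Lambda=1$ and $\mathbb P(\log\Lambda>\sqrt L)\le e^{-\sqrt L}$, which proves the theorem.
\end{IEEEproof}

\section{An Optimal Protocol}

The proof of Theorem \ref{lower} suggests narrowing the belief at full speed for $\sqrt T$ slots, and afterwards using weights so small that they mainly move its center. Algorithm \ref{alg} does this. A pause between the two stages keeps the weights feasible.

\begin{algorithm}[h]
\caption{Weights for horizon $T$}\label{alg}
\begin{algorithmic}
\STATE $t_1\gets\lceil\sqrt T\rceil$, \ $t_2\gets\lceil t_1/\min_j\pi_j\rceil$, \ $P_0\gets0$
\FOR{$t=1$ to $T$}
\STATE \textbf{if} $t\le t_1$ \textbf{then} $w_{j,t}\gets\pi_j$ for all $j$
\STATE \textbf{if} $t_1<t\le t_2$ \textbf{then} $w_{j,t}\gets0$ for all $j$
\STATE \textbf{if} $t>t_2$ \textbf{then} $w_{j,t}\gets P_{t-1}/(Nt)$ for all $j$
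\STATE $C_{ij,t}\gets A_{ij}w_{j,t}/\pi_j$ for all $i,j$; \ $P_t\gets P_{t-1}+\sum_jw_{j,t}^2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $t>t_2$ we have $1/P_{t-1}-1/P_t\le1/(Nt^2)$. Since $P_{t_2}=\beta t_1\le t_1$ and $N\ge2$, it follows that $P_t\le2t_1$. Hence $w_{j,t}\le t_1/t_2\le\pi_j$, and the algorithm defines a protocol.

\begin{theorem}\label{upper}
Under the assumptions of Theorem \ref{lower}, Algorithm \ref{alg} gives $R_{i,T}/\log T\to k/W$ in probability, for every customer $i$.
\end{theorem}
\begin{IEEEproof}
Condition on an interior $\theta^*$ and fix a small $\varepsilon>0$. Let $t_0=\lceil L^8/\beta\rceil$ and $x_t=\E[|m_t|^2\mathbf 1_{\mathcal G_t}]$.

\emph{The first slots.} For $t\le t_1$, the numbers $w_{j,t}\rho_{j,t-1}(0)$ sum to one. Jensen's inequality gives
\[
\E_{t-1}\log g_t(0)\ge\sum_j\pi_j\rho_{j,t-1}(0)\KL(f^*\|\lambda_{j,t-1})\ge ce_{t-1}.
\]
The function $h_{2t_0}$ is always $Kt_0$-Lipschitz, so $h_{2t_0}(0)\le K\log L$. Thus $\E R_{2t_0}\le K\log L$. By (\ref{em}), some $u\in[t_0,2t_0)$ has $ux_u\le K\log L$.

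\emph{A recursion for the mean.} By (\ref{g}),
\[
m_t-m_{t-1}=\sum_jw_{j,t}\frac{\Gamma_{j,t-1}(s_{j,t})}{\lambda_{j,t-1}(s_{j,t})}.
\]
Let $t>t_0$ and put $\gamma_t=a_t/P_{t-1}=o(1)$. Note that $\sum_s\Gamma_{j,t-1}(s)=0$. On $\mathcal G_{t-1}$, (\ref{lin}) and (\ref{cov}) therefore give
\[
\E_{t-1}[m_t-m_{t-1}]=\sum_jw_{j,t}\sum_s\Gamma_{j,t-1}(s)\frac{f^*(s)-\lambda_{j,t-1}(s)}{\lambda_{j,t-1}(s)}
=-\gamma_t\big(m_{t-1}+o(|m_{t-1}|)+O(1/P_{t-1})\big).
\]
By independence and (\ref{cov}), the conditional covariance of $m_t$ has trace at most $(k+o(1))b_t/P_{t-1}^2$. Since $\mathcal G_t\subset\mathcal G_{t-1}$,
\begin{equation}\label{rec}
x_t\le\big(1-(2-\varepsilon)\gamma_t\big)x_{t-1}+\frac{(k+\varepsilon)b_t+K\gamma_t}{P_{t-1}^2}.
\end{equation}
In both stages, multiplying by $t$ gives an inequality of the form
\begin{equation}\label{tel}
tx_t\le(t-1)x_{t-1}-\alpha x_{t-1}+B/t+D .
\end{equation}

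\emph{The first stage and the pause.} For $u<t\le t_1$ we have $a_t=1$, $b_t=\beta$ and $P_{t-1}=\beta(t-1)$. So (\ref{tel}) holds with $\alpha=(2-\varepsilon-\beta)/\beta$, $B=(k+2\varepsilon)/\beta$ and $D=0$. Summing it gives
\[
\sum_{u\le t<t_1}x_t\le\frac{k+2\varepsilon}{2-\varepsilon-\beta}\cdot\frac L2+K\log L .
\]
By induction, (\ref{tel}) also gives $tx_t\le\max\{ux_u,B/\alpha\}\le K\log L$ in this range. During the pause $p_t$ does not change. Since $t_2\le Kt_1$, both $\sum_{t_1\le t<t_2}x_t$ and $t_2x_{t_2}$ are at most $K\log L$.

\emph{The second stage.} For $t>t_2$ we have $\gamma_t=1/t$, $b_t/P_{t-1}^2=1/(Nt^2)$ and $P_{t-1}^2\ge\beta^2T$. So (\ref{tel}) holds with $\alpha=1-\varepsilon$, $B=(k+\varepsilon)/N$ and $D=K/T$. Summing it gives
\[
\sum_{t_2\le t<T}x_t\le\frac{k+\varepsilon}{(1-\varepsilon)N}\cdot\frac L2+K\log L .
\]

\emph{Conclusion.} Let $\tilde R=\sum_{t<T}e_t\mathbf 1_{\mathcal G_t}$. For $t\ge u$, (\ref{em}) gives $e_t\le(1+\varepsilon)|m_t|^2+K/P_t^2$ on $\mathcal G_t$. Also $\sum_{u\le t<T}P_t^{-2}=O(1)$. As $\varepsilon$ is arbitrary,
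\begin{equation}\label{mean}
\limsup_{T\to\infty}\E[\tilde R\mid\theta^*]/L\le k/W .
\end{equation}
On $\mathcal E_T$, either $\tilde R=R_T$ or $\tilde R>L^2$. By Markov's inequality, $\mathbb P(\tilde R\ne R_T)\to0$.

Now let $\theta^*$ be random and put $\xi=\tilde R/L-k/W$. Its negative part $\xi^-$ is bounded, and it tends to zero in probability by Theorem \ref{lower}. Hence $\E[\xi^-\mid\theta^*]\to0$ in probability. By (\ref{mean}), the same is true of $\E[\xi^+\mid\theta^*]$. Therefore $\xi\to0$ in probability.
\end{IEEEproof}

For comparison, the constant weights $C_t=A$ give $R_{i,T}/\log T\to k/(2-\beta)$ in probability. The lower bound is Lemma \ref{cost} with $\gamma=1-2\varepsilon$, and the upper bound is the preceding proof with $t_1=T$. Since $N>2-\beta$, Algorithm \ref{alg} is strictly better on every primitive network.

\section{Arbitrarily Many Customers}

Theorems \ref{lower} and \ref{upper} fix $N$ and let $T$ grow. One might hope to do better with a crowd that is very large compared with the horizon. We now rule this out for customers who hold a common belief:
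\begin{equation}\label{common}
p_t=\sum_jw_{j,t}\,\mu_{j,t}+(1-a_t)\,p_{t-1},\qquad w_{j,t}\ge0,\quad a_t=\sum_jw_{j,t}\le1 .
\end{equation}
The weights are again chosen before the signals of slot $t$ are drawn. This includes the Indian Buffet Game. It also includes the variant in which all customers sharing a dish observe the same signal, since their total weight can be placed on one index $j$.

\begin{theorem}\label{four}
Assume (A1)--(A2) and fix an interior $\theta^*$. There is a constant $K$, depending only on $f$, $p_0$ and $\theta^*$, with the following properties for all $T\ge3$.
\begin{enumerate}
\item For every $N$ and every rule of the form (\ref{common}), $\E R_T\ge\frac k4\log T-K\sqrt{\log T}$.
\item For the weights $w_{j,t}=1/N$, $\lim_{N\to\infty}\E R_T\le\frac k4\log T+K\log\log T$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
In this proof no constant depends on $N$. Bounded values of $T$ are absorbed into $K$.

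\emph{Part 1.} Let $r=\E R_T$. We may assume $r\le kL$. Define
\[
y_t(s)=\sum_jw_{j,t}\left(\frac{\mathbf 1\{s_{j,t}=s\}}{\lambda_{t-1}(s)}-1\right),\qquad \bar y_t=\E_{t-1}y_t=a_t\left(\frac{f^*}{\lambda_{t-1}}-1\right).
\]
Then $|y_t|\le K$, $|\bar y_t|\le K\chi_{t-1}$ and $\langle f^*-\lambda_{t-1},\bar y_t\rangle=a_te_{t-1}$. Fix $\delta\ge\delta_0:=\sqrt{kL/T}$. Let $\tau$ be the first $t<T$ with $\chi_t\le\delta$, and let $\tau=T$ if there is none. In either case $\delta^2\tau\le R_T$.

Suppose $\tau<T$. By (A2), $M_\tau\le K\delta$. The Gaussian maximizes entropy for a given second moment, so $\KL(p_\tau\|p_0)\ge\frac k2\log(1/\delta)-K$. On the other hand, $\log x\le x-1$ gives
\[
\KL(p_\tau\|p_0)=\sum_{t\le\tau}\int p_\tau\log\frac{p_t}{p_{t-1}}\le\sum_{t\le\tau}\langle\lambda_\tau-\lambda_{t-1},y_t\rangle .
\]
Write $\lambda_\tau-\lambda_{t-1}=(f^*-\lambda_{t-1})+(\lambda_\tau-f^*)$ and use $|\lambda_\tau-f^*|\le\delta$. This yields
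\begin{equation}\label{key}
\frac k2\log\frac1\delta-K\le R_T+\Big|\sum_{t\le\tau}\langle f^*-\lambda_{t-1},y_t-\bar y_t\rangle\Big|+\delta\Big|\sum_{t\le\tau}(y_t-\bar y_t)\Big|+K\delta\sum_{t<T}\chi_t\mathbf 1\{\chi_t>\delta\}.
\end{equation}
If $\tau=T$, then $R_T\ge T\delta^2\ge kL$, and (\ref{key}) holds as well.

The two middle terms come from stopped martingales. Their second moments are at most $Kr$ and $K\delta^2\E\tau\le Kr$, respectively. Take expectations in (\ref{key}), and then average over $\log\delta$ uniform on $[\log\delta_0,\log\delta_0+\sqrt L]$. Since $\int_0^\infty\delta\chi\mathbf 1\{\chi>\delta\}\,d\delta/\delta=\chi^2$, we obtain
\[
\frac k2\Big(\log\frac1{\delta_0}-\sqrt L\Big)-K\le r+K\sqrt r+\frac{Kr}{\sqrt L}\le r+K\sqrt L .
\]
This proves Part 1.

\emph{Part 2.} The error $R_T$ is a bounded continuous function of the empirical signal distributions of the slots. As $N\to\infty$, each of these tends to $f^*$. Hence $\E R_T$ tends to the value of $R_T$ for the deterministic EM iteration $p_t=p_{t-1}g_t$, where
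\[
g_t(\theta)=1+\sum_sf(s|\theta)\left(\frac{f^*(s)}{\lambda_{t-1}(s)}-1\right).
\]
Here $g_t(0)=1+e_{t-1}$ and $\|\nabla^2\log g_t\|\le K\chi_{t-1}$. So the Hessian of $h_T$ is bounded by $B=K(1+\sqrt{TR_T})$, and $h_T(\theta)+h_T(-\theta)\ge2h_T(0)-B|\theta|^2$ near $0$. Integrating $p_T$ over a ball of radius $c/\sqrt B$ gives
\begin{equation}\label{EM}
\sum_{t<T}\log(1+e_t)=h_T(0)\le\frac k2\log\big(1+\sqrt{TR_T}\big)+K .
\end{equation}
The $e_t$ are bounded, so (\ref{EM}) first shows that $R_T\le K\log T$ for all $T\ge2$.

By Jensen's inequality, $\sum_sf^*(s)\log(\lambda_t(s)/\lambda_{t-1}(s))\ge\KL(p_t\|p_{t-1})\ge0$. Thus $\KL(f^*\|\lambda_t)$ is nonincreasing. It is comparable to $e_t$, so $e_t\le KR_{t+1}/(t+1)$ and $\sum_te_t^2<\infty$. The left side of (\ref{EM}) is therefore $R_T-O(1)$, and Part 2 follows.
\end{IEEEproof}

\section{Numerical Values}

Table \ref{tab} evaluates the asymptotic formulas for a doubly stochastic network, where $\beta=1/N$. The entries are not simulation results. With ten customers, the rule of \cite{ibg} under full participation is worth $1.90$ Bayesians, and the best protocol is worth $3.19$. Ten times as many customers raise the latter figure only to $3.90$.

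\begin{table}[h]
\caption{Worth of the crowd, in Bayesians with one signal per slot}\label{tab}
\centering
\begin{tabular}{l|ccccc}
$N$ & 2 & 5 & 10 & 100 & $\to\infty$\\\hline
Constant weights, $2-1/N$ & 1.50 & 1.80 & 1.90 & 1.99 & 2\\
Optimal weights, $W$ & 1.71 & 2.65 & 3.19 & 3.90 & 4\\
All signals pooled, $N$ & 2 & 5 & 10 & 100 & $\infty$
\end{tabular}
\end{table}

\section{Conclusion}

For smooth, curved signal models on a fixed primitive network, we found the exact leading term of the smallest cumulative forecast error that belief averaging can achieve over a known horizon. The crowd is worth the harmonic mean of $N$ and $2-\|\pi\|^2$, which is less than four. For a common belief, the limit of four holds uniformly in the number of customers. Under these signal models, changing the incentives of the Indian Buffet Game cannot make forecast accuracy grow in proportion to the crowd; the learning rule itself has to change. We have not determined the best constant when the horizon is unknown, or when the curvature condition fails.

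\begin{thebibliography}{99}
\bibitem{ibg} C. Jiang, Y. Chen, Y. Gao, and K. J. R. Liu, ``Indian buffet game with negative network externality and non-Bayesian social learning,'' arXiv preprint, Sep. 2013.
\bibitem{jmst} A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, ``Non-Bayesian social learning,'' \emph{Games Econ. Behav.}, vol. 76, no. 1, pp. 210--225, 2012.
\bibitem{zhao} X. Zhao and A. H. Sayed, ``Learning over social networks via diffusion adaptation,'' in \emph{Proc. Asilomar Conf. Signals, Syst. Comput.}, 2012.
\bibitem{ens} L. G. Epstein, J. Noor, and A. Sandroni, ``Non-Bayesian learning,'' \emph{B.E. J. Theor. Econ.}, vol. 10, no. 1, 2010.
\bibitem{mtj} P. Molavi, A. Tahbaz-Salehi, and A. Jadbabaie, ``A theory of non-Bayesian social learning,'' \emph{Econometrica}, vol. 86, no. 2, pp. 445--490, 2018.
\bibitem{kayaalp} M. Kayaalp, Y. \.{I}nan, E. Telatar, and A. H. Sayed, ``On the arithmetic and geometric fusion of beliefs for distributed inference,'' arXiv:2204.13741.
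\bibitem{wu} B. Wu and C. A. Uribe, ``Frequentist guarantees of distributed (non)-Bayesian inference,'' arXiv:2311.08214.
\bibitem{newton} M. A. Newton, ``On a nonparametric recursive estimator of the mixing distribution,'' \emph{Sankhy\=a Ser. A}, vol. 64, pp. 306--322, 2002.
\bibitem{soft} L. Orseau, T. Lattimore, and S. Legg, ``Soft-Bayes: Prod for mixtures of experts with log-loss,'' arXiv:1901.02230.
\bibitem{bfr} S. Bervoets, M. Faure, and L. Renou, ``Non-Bayesian learning in misspecified models,'' arXiv:2503.18024.
\bibitem{rissanen} J. Rissanen, ``Universal coding, information, prediction, and estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 30, no. 4, pp. 629--636, 1984.
\bibitem{cb} B. S. Clarke and A. R. Barron, ``Information-theoretic asymptotics of Bayes methods,'' \emph{IEEE Trans. Inf. Theory}, vol. 36, no. 3, pp. 453--471, 1990.
\bibitem{chung} K. L. Chung, ``On a stochastic approximation method,'' \emph{Ann. Math. Statist.}, vol. 25, no. 3, pp. 463--483, 1954.
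\bibitem{ct} I. Csisz\'ar and G. Tusn\'ady, ``Information geometry and alternating minimization procedures,'' \emph{Statistics and Decisions}, Suppl. 1, pp. 205--237, 1984.
\end{thebibliography}
\end{document}
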